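\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\af}{\alpha}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ord}{\operatorname{ord}}

\title{Period Doubling and the Limits of de Bruijn Identities\\ for Ordered Log-Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolff and Wells reduced the partition function of a one-dimensional log-gas with positive integer charges, at inverse temperature $\beta=1$, to single and double integrals. We study how far such a reduction extends when the order of the $n$ charges is prescribed or, more generally, when each place in the order has its own fugacity vector. The \emph{depth} is the least $d$ for which the partition function, as a functional of the potential, is a smooth function of finitely many $d$-fold integrals. We prove that the depth exceeds $n/2$ unless the charges follow a period-doubling pattern, in which odd and even charges are nested along dyadic progressions. The bound $n/2$ is sharp if signed fugacities are allowed. For period-doubling patterns we give Berezin integral and Hyperpfaffian formulas in $2^k$-fold integrals, and show that this multiplicity is optimal when $n\geq 2^k$. The generalized de Bruijn identity that Wolff and Wells state for unrelated blocks fails, and in general no integrals in fewer than $n$ variables can repair it. Their formulas for unordered ensembles are unaffected.
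\end{abstract}

\section{Introduction}

Consider $n$ particles on a wire which carry positive integer charges and repel logarithmically in an external potential. Their partition function is an $n$-fold integral. Wolff and Wells \cite{WW} showed that, at suitable temperatures, it is nevertheless a polynomial in single and double integrals, however many of the charges are odd. That partition function is a sum over all orders in which the charges can stand along the wire. We ask what survives when the order matters, in two settings:
\begin{enumerate}
\item \emph{The Ordered Ensemble}, in which the sequence of charges from left to right is prescribed.
\item \emph{The Ranked Ensemble}, in which the $i$th particle from the left chooses its charge according to its own fugacity vector $z_i$.
\end{enumerate}
The second contains the first, and it gives the ensembles of \cite{WW} when all the $z_i$ agree.

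The answer is a lower bound with an explicit list of exceptions. Suppose that a block of charges is repeated many times. The block $(1,3)$ needs only double integrals. The block $(1,2)$ needs exactly $4$-fold integrals, and $(1,2,1,1)$ needs exactly $8$-fold integrals. The blocks $(2,4)$, $(1,1,2)$ and $(1,1,1,3)$ need integrals in more than $n/2$ variables, whatever integrands are used and however the integrals are smoothly combined.

The exceptions all arise in one way. Every second place carries the same odd charge, every second remaining place carries the same even charge, every second place still remaining carries the same odd charge, and so on. After finitely many steps all remaining places are alike. The case of zero steps is that of \cite{WW}.

\subsection{Historical context}

De Bruijn \cite{dB} expressed ordered integrals of determinants as Pfaffians of single or double integrals. His identities, and the related method of integration over alternate variables \cite{Mehta}, underlie the solution of the $\beta=1$ and $\beta=4$ ensembles. Luque and Thibon \cite{LT} proved them in the shuffle algebra and extended them to Hyperpfaffians. Another shuffle proof is in \cite{CDS}.

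Rider, Sinclair and Xu \cite{RSX} solved the gas with charges $1$ and $2$. Sinclair \cite{Sin12} obtained Berezin integral formulas with at most one odd species, and Wolff and Wells removed this restriction. Later work includes \cite{Wolff} and \cite{Sin26}. Log-gases with a prescribed order have also been considered for charges of opposite signs; see \cite{AF}.

\subsection{Ordered integrals and Lie polynomials}

The closest earlier obstructions are algebraic and concern even letters only. Ree \cite{Ree} showed that a combination of words of a given length is a sum of proper shuffle products exactly when it is orthogonal to all Lie polynomials. Duchamp and Thibon \cite{DT} showed that the words of length at least two with this property are the powers of a letter and the palindromes of even length; see also \cite{Michos}. For even letters, then, a non-constant word permits almost no reduction by shuffle identities.

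Theorem \ref{thm:criterion} below is a signed, analytic counterpart of Ree's theorem. It excludes formulas built from arbitrary integrals, even though all species share one potential. Our main result, Theorem \ref{thm:main}, shows that odd letters create an infinite hierarchy of reducible patterns, and that every pattern of depth at most $n/2$ belongs to it.

We borrow three classical ideas besides alternate variables. They are the Lie expansion of the logarithm of an ordered exponential \cite{Magnus,Chen,Str}, relaxation by rapid oscillation \cite{Young}, and the use of an element just below the center of a nilpotent Lie algebra \cite{Kir}. Powers of two also occur as dimensions of irreducible representations of solvable Lie superalgebras \cite{Kac}, though we do not use that theory.

\subsection{The ordered setup}

Fix distinct positive integers $L_1,\dots,L_J$ and take $\beta=1$. After $L_j$ is replaced by $\sqrt\beta L_j$ and the potential is rescaled, this covers every $\beta$ for which all $\sqrt\beta L_j$ are integers, which is the range treated in \cite{WW}. The wire is $[0,1]$, and a \emph{potential} is a bounded Borel function $U$ on it.

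The indices $1,\dots,J$ are called \emph{letters}. In examples we name a letter by its charge. The Ordered Ensemble of a word $w=j_1\cdots j_n$ has partition function
\[
Z_w(U)=\int_{0<x_1<\dots<x_n<1}\ \prod_{i<k}(x_k-x_i)^{L_{j_i}L_{j_k}}\prod_{i=1}^n e^{-L_{j_i}U(x_i)}\,dx .
\]
For a real function $T$ on words of length $n$, put $Z_T=\sum_wT(w)Z_w$. We write $Z_T^{(N)}$ for the part of this sum with total charge $N$.

A \emph{pattern} is a sequence $z=(z_1,\dots,z_n)$ of nonzero vectors in $\R^J$. The partition function $Z_z$ of its Ranked Ensemble is given by the weight
\[
T_z(j_1\cdots j_n)=z_1(j_1)\cdots z_n(j_n).
\]
A word is a pattern of standard basis vectors. Rescaling an entry of $z$ only rescales $Z_z$.

A \emph{$d$-fold integral} is any functional of the form
\begin{equation}\label{eq:int}
I(U)=\int_{[0,1]^d}g\bigl(x_1,\dots,x_d;U(x_1),\dots,U(x_d)\bigr)\,dx,
\end{equation}
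where $g$ is Borel and bounded on bounded sets. Integrals in fewer variables are special cases. The \emph{depth} of $Z_T$ is the least $d\geq1$ for which there are $d$-fold integrals $I_1,\dots,I_m$ and a function $F\in C^\infty(\R^m)$ with
\[
Z_T(U)=F\bigl(I_1(U),\dots,I_m(U)\bigr)\quad\text{for every potential }U.
\]
The number $m$, the integrands and $F$ may all depend on $T$. The depth is at most $n$, and the depth of a pattern $z$ means that of $Z_z$.

\section{Preliminary definitions}

The \emph{parity} $|j|\in\Z/2$ of a letter is that of $L_j$. A nonzero vector in $\R^J$ is \emph{even} or \emph{odd} if it is supported on letters of that parity, and \emph{mixed} otherwise.

\subsection{Wronskian forms}

Let $\ep_1,\dots,\ep_N$ generate the exterior algebra $\bigwedge(\R^N)$. We write its product by juxtaposition. The Berezin integral $\int\phi\,d\ep_{\vol}$ is the coefficient of $\ep_1\cdots\ep_N$ in $\phi$. If $\phi$ is homogeneous of even degree $N/m$, its Hyperpfaffian is $\mathrm{PF}(\phi)=\frac1{m!}\int\phi^m\,d\ep_{\vol}$.

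Choose monic polynomials $p_i$ of degree $i-1$, and set
\[
\om_j(x)=e^{-L_jU(x)}\sum_{1\leq t_1<\dots<t_{L_j}\leq N}\det\left[\frac{p_{t_k}^{(l-1)}(x)}{(l-1)!}\right]_{k,l=1}^{L_j}\ep_{t_1}\cdots\ep_{t_{L_j}}.
\]
For $c\in\R^J$, put $\om_c=\sum_jc(j)\om_j$. For bounded measurable form-valued functions, write
\[
\la f_1,\dots,f_n\ra=\int_{0<x_1<\dots<x_n<1}f_1(x_1)\cdots f_n(x_n)\,dx .
\]
The confluent Vandermonde identity \cite[Section 4.4]{WW} says that $\int\om_{j_1}(x_1)\cdots\om_{j_n}(x_n)\,d\ep_{\vol}$ is the integrand of $Z_w$ when $w$ has total charge $N$. For other words this Berezin integral is zero. Hence
\begin{equation}\label{eq:ber}
Z_z^{(N)}=\int\la\om_{z_1},\dots,\om_{z_n}\ra\,d\ep_{\vol}.
\end{equation}

\subsection{Brackets}

The parity of a word is the sum of the parities of its letters. For elements of the free associative algebra with definite parities, let
\[
[P,Q]=PQ-(-1)^{|P||Q|}QP.
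\]
A \emph{bracket of length $k$} is obtained from $k$ letters by $k-1$ applications of this operation. By the graded Jacobi identity, it is a linear combination of left-normed brackets $[\cdots[[j_1,j_2],j_3],\dots,j_k]$ in the same letters. For an odd letter, $[j,j]=2jj$ is not zero.

\subsection{Period-doubling patterns}

Let $\nu$ be the $2$-adic valuation, with $\nu(0)=\infty$. Choose $r\geq0$, an integer $s$, and nonzero vectors $c_0,\dots,c_r$ such that $c_k$ has parity $k+1$ for each $k<r$. Thus $c_0,c_1,c_2,\dots$ are odd, even, odd, and so on, except that the last vector $c_r$ is unrestricted.

A pattern, finite or indexed by $\Z$, is \emph{period-doubling of order $D$} if for some such data
\[
z_i\ \text{is proportional to}\ c_{\min(\nu(i-s),\,r)}\quad\text{for all }i,
\qquad
D=\begin{cases}2^r&\text{if $c_r$ has parity $r$,}\\ 2^{r+1}&\text{otherwise.}\end{cases}
\]
For example, with charges $1$ and $2$, the period-doubling words indexed by $\Z$ are the shifts of the repetitions of
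\[
2,\qquad 1,\qquad 12,\qquad 1211,\qquad 12111212,\qquad\dots
\]
Their orders are $1,2,4,8,16,\dots$. From the second on, these blocks are the iterates of the period-doubling substitution $1\mapsto12$, $2\mapsto11$.

\section{Statement of results}

We first determine the depth for an arbitrary weight on the orders.

\begin{thm}\label{thm:criterion}
Let $T$ be a real function on words of length $n$, extended linearly, and let $d\geq1$. The following are equivalent.
\begin{enumerate}
\item $Z_T$ has depth at most $d$.
\item $T(uPv)=0$ for every bracket $P$ of length $d+1$ and all words $u,v$ of total length $n-d-1$.
\item $Z_T$ is a polynomial in finitely many $d$-fold integrals.
\end{enumerate}
\end{thm}

All words in $uPv$ have the same total charge, so the depth of $Z_T$ is the largest depth of its parts $Z_T^{(N)}$. The main result solves condition 2 for patterns whenever $d\leq n/2$.

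\begin{thm}\label{thm:main}
Let $z$ be a pattern of length $n$.
\begin{enumerate}
\item If $z$ is period-doubling of order $D\leq n$, its depth is exactly $D$.
\item If $z$ is not period-doubling of any order $D\leq n/2$, its depth is greater than $n/2$.
\item If $z$ is a word $j_1\cdots j_n$ of depth $d$, then $j_{i+d}=j_i$ for $1\leq i\leq n-d$.
\end{enumerate}
The bound in part 2 is sharp. If charges of both parities are available, then for each $n=2^{r+2}-1$ there is a pattern, with one negative coordinate, which is not period-doubling and has depth $(n+1)/2$.
\end{thm}

We do not determine the best constant in part 2 for words alone.

\begin{cor}
\begin{enumerate}
\item For $n\geq4$, single and double integrals suffice for $Z_z$ exactly when, up to rescaling, $z$ is constant or alternates between two odd vectors.
\item Let $B$ be a word whose repetition $\cdots BBB\cdots$ is not period-doubling. For every $m\geq2$, the depth of $B^m$ is more than half its length.
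\end{enumerate}
\end{cor}

The optimal depths are attained by explicit formulas.

\begin{thm}\label{thm:formula}
\begin{enumerate}
\item Let $z_i=c_{\min(\nu(i),r)}$ for $i\geq1$, with $c_0,\dots,c_r$ as above. Define
\[
A_k(x)=\int_0^x(A_{k-1}\cdots A_0\,\om_{c_k})(y)\,dy\quad(0\leq k<r),
\qquad f=A_{r-1}\cdots A_0\,\om_{c_r},
\]
and let $f^+$ and $f^-$ be the even and odd parts of $f$. Then, for $N\geq1$,
\[
\sum_{m\geq1}Z^{(N)}_{(z_1,\dots,z_{2^rm})}=\int\exp\bigl(\la f^+\ra+\la f^-,f^-\ra\bigr)\bigl(1+\la f^-\ra\bigr)\,d\ep_{\vol}.
\]
\item Let $B=j_1\cdots j_D$ be a word of length $D$ which is period-doubling of order $D$. For $m\geq1$, with $N$ the total charge of $B^m$,
\[
Z_{B^m}=\mathrm{PF}\bigl(\la\om_{j_1},\dots,\om_{j_D}\ra\bigr).
\]
\end{enumerate}
\end{thm}

For $r=0$, part 1 is equivalent to Theorems 3.1--3.3 of \cite{WW}. By part 2, the gas of $4m$ particles with alternating charges $1,2,1,2,\dots$ has as its partition function the Hyperpfaffian of a $6$-form whose coefficients are $4$-fold integrals. Theorem \ref{thm:main} says that triple integrals cannot replace them.

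\subsection{Generalized de Bruijn identities}

Theorem 3.4 of \cite{WW}, restated in \cite{Wolff}, concerns the integral over $x_1<\dots<x_n$ of a determinant whose $i$th block of columns depends on $x_i$. It asserts a reduction to single and double integrals without any relation between the blocks. As stated, this is false. Take two blocks of width two and the matrix
\[
\operatorname{diag}\bigl(g(x_1),g(x_1),h(x_2),h(x_2)\bigr),\qquad g=\mathbf 1_{[1,2]},\quad h=\mathbf 1_{[0,1]}.
\]
The ordered integral is $0$, while the asserted value is $\frac12\int g^2\int h^2=\frac12$.

No other choice of integrals repairs the statement. The function $Z_w$ for the charges $2,4,\dots,2n$ is an integral of this kind, and it has depth $n$ by Theorem \ref{thm:main}(3). The formulas of \cite{WW} for unordered ensembles are correct, as Theorem \ref{thm:formula}(1) confirms.

The proof of Theorem \ref{thm:formula}(2) uses only the parities of the forms. It therefore gives a de Bruijn identity for arbitrary blocks of bounded functions which repeat according to such a word $B^m$.

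\section{Algebraic lemmas}

\subsection{Functions of the order}

Let $X_1,X_2,\dots$ be noncommuting symbols. For a tuple $q=(q_1,\dots,q_k)$ with $q_{\sigma(1)}<\dots<q_{\sigma(k)}$, put $\ord q=X_{\sigma(1)}\cdots X_{\sigma(k)}$. Define the ordinary commutators
\[
\ell_1=X_1,\qquad \ell_k=\ell_{k-1}X_k-X_k\ell_{k-1}.
\]
For $S\subseteq\{1,\dots,k\}$, write $q_S=(q_i)_{i\in S}$.

\begin{lem}\label{lem:order}
Let $\varphi$ be a linear functional on the span of the words $X_{\sigma(1)}\cdots X_{\sigma(k)}$, $\sigma\in S_k$. Suppose that, for all tuples $q$ of distinct rationals in $(0,1)$,
\[
\varphi(\ord q)=\sum_{a=1}^m f_a(q_{S_a})\,g_a(q_{S_a^c}),
\]
where each $S_a$ is a nonempty proper subset and the real functions $f_a,g_a$ are arbitrary. Then $\varphi(\ell_k)=0$.
\end{lem}

The proof is in Appendix \ref{sec:app}.

\subsection{Alternate variables}

In this subsection, functions take values in any finite-dimensional exterior algebra. If $A$ is an odd form, then $AgA=0$ for every form $g$.

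\begin{lem}\label{lem:alt}
Let $\af$ take odd values, let $\theta$ be a constant odd form or zero, and put $A(x)=\theta+\int_0^x\af$. For $m\geq1$,
\[
\la Af_1,\dots,Af_m\ra=\la\af,f_1,\af,f_2,\dots,\af,f_m\ra+\theta\,\la f_1,\af,f_2,\dots,\af,f_m\ra.
\]
Multiplying the left side on the right by $A(1)$ appends $\af$ to both lists on the right side. Also, with $A^*(x)=\int_x^1\af$,
\[
\la f_1A^*,\dots,f_mA^*\ra=\la f_1,\af,\dots,f_m,\af\ra.
\]
\end{lem}

\begin{proof}
Let $x_i$ be the variable of $f_i$. On the right side of the first identity, integrate out the variables of $\af$. The remaining integrand is
\[
A(x_1)f_1(x_1)\bigl(A(x_2)-A(x_1)\bigr)f_2(x_2)\cdots\bigl(A(x_m)-A(x_{m-1})\bigr)f_m(x_m).
\]
Working from left to right, the rule $AgA=0$ removes each subtracted term. An appended $\af$ contributes the factor $A(1)-A(x_m)$, whose second term is removed in the same way. The last identity is the mirror image of the case $\theta=0$.
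\end{proof}

The next lemma is the identity behind the formulas of \cite{WW}. We include a short proof.

\begin{lem}\label{lem:const}
Let $f$ have no scalar part, and let $f^+$ and $f^-$ be its even and odd parts. Then
\[
1+\sum_{m\geq1}t^m\la\underbrace{f,\dots,f}_{m}\ra=\exp\bigl(t\la f^+\ra+t^2\la f^-,f^-\ra\bigr)\bigl(1+t\la f^-\ra\bigr).
\]
\end{lem}

\begin{proof}
It suffices to take $t=1$. Replace the upper limit $1$ by $x$. The left side is the unique absolutely continuous solution of $S'=Sf$ with $S(0)=1$. The right side is $e^\Gamma(1+G)$, where $G'=f^-$ and $\Gamma'=f^++Gf^-$. Since $\Gamma$ is even and $Gf^-G=0$, its derivative is
\[
e^\Gamma\bigl((f^++Gf^-)(1+G)+f^-\bigr)=e^\Gamma(1+G)f.\qedhere
\]
\end{proof}

\subsection{The class of a pattern}

Here the letters may have any assignment of parities, and a pattern may be finite or indexed by $\Z$. Given a pattern $z$, each word $w=j_1\cdots j_k$ defines a function
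\[
w(i)=z_{i+1}(j_1)\cdots z_{i+k}(j_k)
\]
of those $i$ for which the right side makes sense. Extend this linearly to combinations of words of length $k$. If $P$ has length $k$, then $(PQ)(i)=P(i)Q(i+k)$. In particular,
\begin{equation}\label{eq:ad}
[j,P](i)=z_{i+1}(j)P(i+1)-(-1)^{|j||P|}P(i)\,z_{i+k+1}(j).
\end{equation}

The \emph{class} of $z$ is the supremum of the lengths of brackets which do not vanish identically. It is at least $1$ and is unchanged by rescaling entries. If all brackets of one length vanish, so do all longer ones.

\begin{lem}\label{lem:top}
Let $z$ have finite class $d$, and let $C$ be a bracket of length $d$ which does not vanish identically. Then $C$ vanishes nowhere, and $z_{i+d}$ has the same support as $z_i$. If $z$ has at least $2d$ entries, then $C$ is even and $z_{i+d}$ is proportional to $z_i$.
\end{lem}

\begin{proof}
Every $[j,C]$ vanishes, so
\begin{equation}\label{eq:top}
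z_{i+1}(j)\,C(i+1)=(-1)^{|j||C|}\,C(i)\,z_{i+d+1}(j)\quad\text{for all }j.
\end{equation}
The entries of $z$ are nonzero. Thus $C(i)=0$ if and only if $C(i+1)=0$, and the first two claims follow. Suppose that there are at least $2d$ entries and $C$ is odd. Then $[C,C](0)=2C(0)C(d)\neq0$, although $[C,C]$ has length $2d>d$. So $C$ is even, and \eqref{eq:top} gives the proportionality.
\end{proof}

The following lemma is the source of the doubling.

\begin{lem}\label{lem:comb}
Let $z$ be indexed by $\Z$ and have finite class. Then either all $z_i$ are proportional, or all $z_i$ with $i$ in one residue class modulo $2$ are proportional to a single odd vector.
\end{lem}

\begin{proof}
Let $d$ be the class. By Lemma \ref{lem:top}, we may rescale so that $z_{i+d}=z_i$. If $d=1$ we are done, so let $d\geq2$. Equation \eqref{eq:top} now shows that every bracket of length $d$ is a constant function.

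Choose a bracket $P$ of length $d-1$ for which the constants $\lambda(j)=[j,P]$ are not all zero. Put $y_i=P(i)z_i$. This sequence has period $d$, and \eqref{eq:ad} becomes
\[
y_{i+1}(j)-(-1)^{|j||P|}\,y_i(j)=\lambda(j).
\]
If $j$ or $P$ is even, summing over a period gives $\lambda(j)=0$, and $y_i(j)$ is independent of $i$. Since $\lambda\neq0$, both $P$ and $\lambda$ are odd. We can therefore write
\[
y_i=b+a_i,\qquad a_i+a_{i+1}=\lambda,
\]
where $b$ is supported on even letters and each $a_i$ on odd letters. The sequence $a_i$ has period $2$ and is nonzero on at least one residue class. If $b=0$, this is the second alternative.

If $b\neq0$, then no $P(i)$ vanishes, and we may rescale so that $z_i=b+a_i$. Choose a letter $j$ with $b(j)\neq0$. It is even, and by \eqref{eq:ad} the operation $[j,\cdot\,]$ acts on functions as $b(j)\delta$, where $\delta$ is the forward difference. For any letter $j'$, the bracket $[j,[j,\dots,[j,j']\cdots]]$ of length $d+1$ vanishes. Hence $\delta^d$ annihilates the sequence $z_i(j')$. On sequences of period $2$ we have $\delta^d=(-2)^{d-1}\delta$. So $z_i$ is constant.
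\end{proof}

\begin{lem}\label{lem:dec}
Let $z$ be indexed by $\Z$, with every $z_{2i-1}$ proportional to one odd vector $a$. Let $z'_i=z_{2i}$, regarded as a pattern in which the parity of every letter is reversed. Then the class of $z$ is at least twice the class of $z'$.
\end{lem}

\begin{proof}
Rescale so that $z_{2i-1}=a$ and $a(j_0)=1$ for some odd letter $j_0$. Define
\[
\psi(j)=[j_0,j]-\tfrac12a(j)[j_0,j_0].
\]
Since $a(j)=0$ for even $j$, the element $\psi(j)$ has parity $|j|+1$. Its value on the pair of entries $(a,z'_{i+1})$ is
\[
\psi(j)(2i)=z'_{i+1}(j)+a(j)z'_{i+1}(j_0)-a(j)z'_{i+1}(j_0)=z'_{i+1}(j).
\]
Let $P$ be a bracket of length $k$ for the reversed parities. Substituting $\psi(j)$ for each letter $j$ turns $P$ into a linear combination of brackets of length $2k$ for the original parities. Its value at $2i$ on $z$ is the value of $P$ at $i$ on $z'$.
\end{proof}

\section{Arbitrary weights on the orders}\label{sec:criterion}

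We prove Theorem \ref{thm:criterion}. Condition 3 clearly implies condition 1. All three conditions hold when $d\geq n$, so assume $d<n$.

\subsection{Separating the species}

Suppose that $Z_T=F(I_1,\dots,I_m)$ with $d$-fold integrals $I_1,\dots,I_m$. The weights $e^{-L_jU}$ are tied to one another, and our first task is to vary them independently.

Fix distinct real numbers $u_0,\dots,u_J$. A nontrivial sum $a_0+\sum_ja_je^{-L_ju}$ has at most $J$ real zeros. Hence the points $(e^{-L_1u_s},\dots,e^{-L_Ju_s})$, $0\leq s\leq J$, are the vertices of a simplex $\Sigma\subset\R^J$ with nonempty interior. Let $b_0,\dots,b_J$ be its barycentric coordinates, which are affine functions on $\R^J$.

For bounded measurable $\rho:[0,1]\to\R^J$, define $\widehat Z(\rho)$ by replacing $e^{-L_jU}$ with $\rho_j$ in $Z_T$. For $I$ as in \eqref{eq:int}, define
\[
\widehat I(\rho)=\sum_{s_1,\dots,s_d}\int_{[0,1]^d} g(x_1,\dots,x_d;u_{s_1},\dots,u_{s_d})\prod_{i=1}^db_{s_i}(\rho(x_i))\,dx.
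\]
This is a polynomial in $\rho$ of degree at most $d$. When $\rho$ takes its values at the vertices of $\Sigma$, it comes from a potential, and so
\begin{equation}\label{eq:hat}
\widehat Z(\rho)=F\bigl(\widehat I_1(\rho),\dots,\widehat I_m(\rho)\bigr).
\end{equation}

Every $\Sigma$-valued $\rho$ is a weak-$*$ limit of vertex-valued step functions. To see this, cut $[0,1]$ into short cells and divide each cell among the vertices in proportion to the averages of the $b_s(\rho)$ on it. Both $\widehat Z$ and $\widehat I$ are continuous along bounded weak-$*$ convergent sequences, since sums of products of one-variable functions are dense in $L^1([0,1]^k)$. Thus \eqref{eq:hat} holds for all $\Sigma$-valued $\rho$. In particular, it holds for all $\rho$ uniformly close to the barycenter $\rho_*$ of $\Sigma$.

\subsection{The lower bound}

Fix a word $j_1\cdots j_n$ and bounded functions $h_1,\dots,h_n$. Let $e_j$ be the standard basis vectors of $\R^J$. Substitute $\rho=\rho_*+\sum_it_ih_ie_{j_i}$ in \eqref{eq:hat} and apply $\partial_{t_1}\cdots\partial_{t_n}$ at $t=0$. The left side gives
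\begin{equation}\label{eq:pol}
\sum_{\sigma\in S_n}\kappa(\sigma)\,T(j_{\sigma(1)}\cdots j_{\sigma(n)})\int_{x_{\sigma(1)}<\dots<x_{\sigma(n)}}\Delta(x)\prod_ih_i(x_i)\,dx,
\qquad
\Delta(x)=\prod_{i<k}(x_k-x_i)^{L_{j_i}L_{j_k}}.
\end{equation}
Here $\kappa(\sigma)$ is the sign of $\Delta$ on the region of integration. It has one factor $-1$ for each pair of odd particles whose order is reversed by $\sigma$.

By the chain rule, the right side gives a fixed finite linear combination of products. In each product the indices $1,\dots,n$ are partitioned into blocks, and each factor depends only on the functions $h_i$ in one block. Every block has at most $d$ elements, because each $\widehat I$ has degree at most $d$.

We now choose the $h_i$ so as to remove $\Delta$. Take disjoint open intervals $E_q\subset[0,1]$, $q\in\Q$, arranged in the order of $\Q$. The gaps of the Cantor set will do. Fix a monomial $c\prod_i x_i^{m_i}$ of $\Delta$ with $c\neq0$. Since monomials are linearly independent on every interval, there are bounded functions $h_{i,q}$ supported on $E_q$ with
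\[
\int x^lh_{i,q}(x)\,dx=\begin{cases}1&l=m_i,\\0&l\neq m_i,\end{cases}\qquad 0\leq l\leq\deg\Delta.
\]
If $h_i=h_{i,q_i}$ and $q_{\sigma(1)}<\dots<q_{\sigma(n)}$, then \eqref{eq:pol} equals $c\,\kappa(\sigma)T(j_{\sigma(1)}\cdots j_{\sigma(n)})$.

Write the word as $u\,j_{a+1}\cdots j_{a+k}\,v$ with $k=d+1$. Freeze $q_1<\dots<q_a<0$ and $1<q_{a+k+1}<\dots<q_n$, and let the $k$ middle variables range over distinct rationals in $(0,1)$. Then \eqref{eq:pol} depends only on their order, and so defines a functional $\varphi$ as in Lemma \ref{lem:order}. In each product on the right side, the block containing $a+1$ misses at least one middle index. The lemma therefore gives $\varphi(\ell_k)=0$.

The signs $\kappa$ turn ordinary commutators into brackets, because moving a letter $j$ past a word $P$ costs $(-1)^{|j||P|}$. Thus
\[
0=\varphi(\ell_k)=c\,T\bigl(u\,[\cdots[j_{a+1},j_{a+2}],\dots,j_{a+k}]\,v\bigr).
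\]
The word and the position $a$ were arbitrary, so condition 1 implies condition 2.

\subsection{The upper bound}

We use the following theorem of Magnus and Chen \cite{Magnus,Chen}, in the form given in \cite{Str}. If $\Omega$ is a bounded measurable function with values in a nilpotent ideal of a finite-dimensional associative algebra, then
\[
S:=1+\sum_{m\geq1}\int_{x_1<\dots<x_m}\Omega(x_1)\cdots\Omega(x_m)\,dx=\exp(H_1+H_2+\cdots).
\]
Here $H_k$ is the integral over $x_1<\dots<x_k$ of a universal linear combination of ordinary left-normed commutators of $\Omega(x_1),\dots,\Omega(x_k)$, taken in all orders.

Assume condition 2 and fix $N$. Form the tensor product of $\bigwedge(\R^N)$ with the free associative algebra truncated above length $n$, with the rule that odd letters anticommute with odd forms. Take $\Omega(x)=\sum_j\om_j(x)\,j$. If the forms $\phi,\phi'$ have the parities of $P,Q$ respectively, then
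\[
(\phi P)(\phi'Q)-(\phi'Q)(\phi P)=(-1)^{|P||Q|}\phi\phi'\,[P,Q].
\]
So $H_k$ is a combination of brackets of length $k$ with coefficients in $\bigwedge(\R^N)$. For $k>d$, it lies in the ideal generated by the brackets of length $d+1$.

Let $w=j_1\cdots j_n$ have $o(w)$ odd letters. Its coefficient in $S$ is $(-1)^{\binom{o(w)}2}\la\om_{j_1},\dots,\om_{j_n}\ra$. Define a linear functional by
\[
\Theta(\phi\,w)=(-1)^{\binom{o(w)}2}\,T(w)\int\phi\,d\ep_{\vol}
\]
for words of length $n$, and by zero for shorter words. Then $\Theta(S)=Z_T^{(N)}$. All words in an expression $uPv$ have the same number of odd letters, so $\Theta$ vanishes on the ideal above. Hence
\[
Z_T^{(N)}=\Theta\bigl(\exp(H_1+\dots+H_d)\bigr),
\]
which is a polynomial in $d$-fold integrals. Summing over the finitely many possible $N$ gives condition 3. This proves Theorem \ref{thm:criterion}.

\section{Ordered and ranked ensembles}

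Let $z$ be a finite pattern. If $u$ has length $a$ and $P$ has length $k$, then $T_z(uPv)=u(0)P(a)v(a+k)$. The words $u$ and $v$ can always be chosen to make the outer factors nonzero. Theorem \ref{thm:criterion} therefore gives
\begin{equation}\label{eq:class}
\text{depth of }z=\text{class of }z.
\end{equation}

\subsection{Formulas for period-doubling patterns}\label{ssec:upper}

Call a form-valued function $f(x)$, depending on $U$, a \emph{$k$-fold density} if each of its coefficients has the form
\[
\int_{[0,1]^{k-1}} g\bigl(x,y_2,\dots,y_k;U(x),U(y_2),\dots,U(y_k)\bigr)\,dy,
\]
with $g$ as in \eqref{eq:int}. Each $\om_c$ is a $1$-fold density. If $\af$ and $f$ are $k$-fold densities, then the product $Af$ in Lemma \ref{lem:alt} is a $2k$-fold density.

\begin{lem}\label{lem:upper}
A finite period-doubling pattern of order $D$ has depth at most $D$.
\end{lem}

\begin{proof}
We may assume that $n\geq D$ and that $z_i=c_{\min(\nu(i-s),r)}$. Then some index $i$ has $\nu(i-s)\geq r$. Fix $N$ and begin with the list $\om_{z_1},\dots,\om_{z_n}$ in \eqref{eq:ber}.

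We shorten the list $r$ times. After $l$ steps, it will consist of the $2^l$-fold densities
\[
A_{l-1}\cdots A_0\,\om_{z_i},\qquad \nu(i-s)\geq l,
\]
where $A_0,\dots,A_{l-1}$ are odd. If $l<r$, every second entry equals $\af=A_{l-1}\cdots A_0\,\om_{c_l}$. This form has parity $l+(l+1)$, so it is odd.

Adjoin a new generator $\theta_l$ to the exterior algebra and put $A_l(x)=\theta_l+\int_0^x\af$. By Lemma \ref{lem:alt}, the ordered integral of the old list is recovered from that of the new list in two operations. First, multiply by $A_l(1)$ if the old list ends with a deleted entry. Second, take the part free of $\theta_l$ if the old list begins with a deleted entry, and the coefficient of $\theta_l$ otherwise. The coefficients of $A_l(1)$ are $2^l$-fold integrals.

After $r$ steps, all entries equal the $2^r$-fold density $f=A_{r-1}\cdots A_0\,\om_{c_r}$. By Lemma \ref{lem:const}, their ordered integral is a polynomial in $\la f^+\ra$, $\la f^-\ra$ and $\la f^-,f^-\ra$. These involve integrals in at most $2^{r+1}$ variables. If $c_r$ has parity $r$, then $f^-=0$ and $2^r$ variables suffice.
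\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
In part 1, each list to be shortened begins with a deleted entry and ends with a retained one. We can therefore take every $\theta_l=0$, and no factor $A_l(1)$ occurs. The list of length $2^rm$ becomes $m$ copies of $f$. Now apply Lemma \ref{lem:const} and \eqref{eq:ber}.

In part 2, the $c_k$ may be taken to be basis vectors. If $D=2^{r+1}$, then $c_r$ has parity $r+1$, and we may append $c_{r+1}=c_r$ to the data. So assume $D=2^r$. Each list to be shortened has even length. Use $A$ with $\theta=0$ when it begins with a deleted entry, and $A^*$ when it ends with one. The choices are the same for $B$ and $B^m$. They turn $B$ into a single even density $f$ and $B^m$ into $m$ copies of $f$. Thus $\la\om_{j_1},\dots,\om_{j_D}\ra=\la f\ra$, and the ordered integral for $B^m$ is $\la f\ra^m/m!$ by Lemma \ref{lem:const}.
\end{proof}

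\subsection{The classification}

\begin{lem}\label{lem:infinite}
A pattern indexed by $\Z$ has finite class if and only if it is period-doubling. In that case its class equals its order.
\end{lem}

\begin{proof}
Let $z$ be period-doubling of order $D$. Every finite window of $z$ has class at most $D$, by Lemma \ref{lem:upper} and \eqref{eq:class}. Hence so does $z$.

For the reverse inequality, shift so that $s=0$ and apply Lemma \ref{lem:dec} $r$ times. This leaves the constant pattern $c_r$, with the parity of each letter changed by $r$. Its class is at least $1$. If $c_r$ does not have parity $r$, then $c_r(j)\neq0$ for some letter $j$ which is now odd. In that case $[j,j]=2c_r(j)^2\neq0$, and the class is at least $2$. So the class of $z$ is at least $D$.

Conversely, let $z$ have finite class $d$. We use induction on $d$, for all assignments of parities at once. If all entries are proportional, take $r=0$. Otherwise Lemma \ref{lem:comb} shows that, after a shift, all $z_{2i-1}$ are proportional to an odd vector $c_0$. By Lemma \ref{lem:dec}, the pattern $z'_i=z_{2i}$ with reversed parities has class at most $d/2$. By induction it is period-doubling, say with shift $s'$ and vectors $c_1,\dots,c_r$. Then $z$ is period-doubling with shift $2s'$ and vectors $c_0,c_1,\dots,c_r$.
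\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts 1--3]
For part 1, extend $z$ to $\Z$ by its defining formula. The extension has class $D$. By Lemma \ref{lem:top}, some bracket of length $D$ vanishes nowhere on it. Every window of length at least $D$ therefore has class $D$, and \eqref{eq:class} applies.

For part 2, suppose that $z$ has depth $d\leq n/2$. By \eqref{eq:class} and Lemma \ref{lem:top}, we may rescale so that $z_{i+d}=z_i$. Extend $z$ to $\Z$ with period $d$. Since $n\geq2d$, every window of length $d+1$ in the extension already occurs in $z$. The extension thus has class $d$. By Lemma \ref{lem:infinite}, it is period-doubling of order $d$, and so is $z$.

Part 3 is the statement about supports in Lemma \ref{lem:top}.
\end{proof}

\begin{proof}[Proof of the Corollary]
An order of at most $2$ means that $r=0$, or that $r=1$ with $c_0$ and $c_1$ both odd. This gives the first claim. For the second, let $B$ have length $k$, and suppose that $B^m$ has depth $d\leq mk/2$. Then $k+d\leq mk$, so every window of length $d+1$ in $\cdots BBB\cdots$ occurs in $B^m$. The infinite word has finite class, and it is period-doubling by Lemma \ref{lem:infinite}.
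\end{proof}

\subsection{Sharpness of the bound}

Let $n=2^{r+2}-1$. Choose basis vectors $c_k$ of parity $k+1$ for $k<r$, and basis vectors $b$ and $a$ of parities $r$ and $r+1$ respectively. Set
\[
z_i=c_{\nu(i)}\ \text{ if }\nu(i)<r,\qquad z_{2^r}=b+a,\qquad z_{2\cdot2^r}=b,\qquad z_{3\cdot2^r}=b-a.
\]
All mixed entries of a period-doubling pattern are proportional, so $z$ is not period-doubling. By part 2, its depth is at least $(n+1)/2=2^{r+1}$.

Shorten the list $r$ times as in Section \ref{ssec:upper}. This leaves the list $(g+h,\,g,\,g-h)$, where $g$ is an even and $h$ an odd $2^r$-fold density. Since $g$ commutes with everything, splitting the region of integration gives
\[
\la g\ra\la h,g\ra=\la g,h,g\ra+2\la h,g,g\ra,\qquad
\la g\ra\la g,h\ra=\la g,h,g\ra+2\la g,g,h\ra.
\]
Lemma \ref{lem:alt} gives $\la h,g,h\ra=\la h,g\ra\la h\ra$. Therefore
\[
\la g+h,\,g,\,g-h\ra=\tfrac16\la g\ra^3+\tfrac12\la g\ra\bigl(\la h,g\ra-\la g,h\ra\bigr)-\la h,g\ra\la h\ra.
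\]
The right side involves integrals in at most $2^{r+1}$ variables. The depth is thus exactly $(n+1)/2$, which completes the proof of Theorem \ref{thm:main}.

\section{Circular ensembles}

Place the particles at angles $0<x_1<\dots<x_n<2\pi$, and replace each difference $y-x$ in $Z_w$ by the chord length
\[
2\sin\frac{y-x}2=-\mathrm i\,e^{-\mathrm i(x+y)/2}\bigl(e^{\mathrm iy}-e^{\mathrm ix}\bigr).
\]
Define depth using integrals over $[0,2\pi]^d$.

\begin{thm}
Theorems \ref{thm:criterion} and \ref{thm:main} and the Corollary also hold on the circle.
\end{thm}

\begin{proof}
It suffices to prove Theorem \ref{thm:criterion}, since every pattern then has the same depth as on the interval.

In the lower bound, $\Delta$ becomes the corresponding product of powers of sines. Its signs $\kappa(\sigma)$ are unchanged. It is a nonzero finite combination of products of the functions $1$, $\cos(lx/2)$ and $\sin(lx/2)$ with $l\geq1$. These functions are linearly independent on every interval, so they can take the place of the monomials in the choice of the $h_{i,q}$.

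For the upper bound, condition 2 passes to the restriction of $T$ to words with a given number of each letter. So assume that $T$ is supported on such words, of total charge $N$. Evaluate the Wronskians in $\om_j$ at $e^{\mathrm ix}$, and multiply $\om_j$ by $e^{-\mathrm iL_j(N-L_j)x/2}$. The displayed identity shows that $\int\la\om_{j_1},\dots,\om_{j_n}\ra\,d\ep_{\vol}$ equals $Z_w$ up to a nonzero constant common to all these words. The argument of Section \ref{sec:criterion} applies with complex coefficients. Separating real and imaginary parts gives condition 3.
\end{proof}

\appendix
\section{Appendix}\label{sec:app}

We deduce Lemma \ref{lem:order} from a construction of test weights.

\begin{lem}\label{lem:tau}
Let $k\geq1$ and let $Q$ be a nonempty open interval of $\Q$. Let $\mathcal F$ be a finite set of pairs $(S,f)$, where $S$ is a nonempty proper subset of $\{1,\dots,k\}$ and $f:Q^S\to\R$. There is a function $\tau:Q^k\to\R$, supported on finitely many tuples with distinct entries, such that
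\begin{enumerate}
\item $\sum_{q_S}\tau(q)f(q_S)=0$ for every $(S,f)\in\mathcal F$ and every value of $q_{S^c}$;
\item $\sum_q\tau(q)\ord q=\ell_k$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $k$. For $k=1$ the set $\mathcal F$ is empty, and a unit point mass works.

Let $k>1$ and put $R=|\mathcal F|+2$. Inside $Q$, choose open intervals $Q_a$ and points $y_a$ in the order
\[
Q_1<y_1<Q_2<y_2<\dots<Q_R<y_R.
\]
Call a pair $(S,f)$ \emph{special} if $S=\{1,\dots,k-1\}$ or $S=\{k\}$. For every other pair, $S\setminus\{k\}$ is a nonempty proper subset of $\{1,\dots,k-1\}$. Form a finite family $\mathcal F'$ from these other pairs. It contains $(S,f)$ when $k\notin S$, and it contains all the pairs $(S\setminus\{k\},f(\,\cdot\,,y_b))$, $1\leq b\leq R$, when $k\in S$.

By induction, there is a function $\tau_a$ on $Q_a^{k-1}$ with both properties for $\mathcal F'$. Extend it by zero. For $\lambda,\mu\in\R^R$, put
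\[
\tau(q)=\Bigl(\sum_a\lambda_a\tau_a(q_1,\dots,q_{k-1})\Bigr)\Bigl(\sum_b\mu_b\mathbf 1_{q_k=y_b}\Bigr).
\]
Property 1 holds for every pair which is not special. For each special pair, it is one homogeneous linear condition on $\lambda$ or on $\mu$. Impose these conditions together with $\sum_a\lambda_a=0$. Then $\lambda$ and $\mu$ range over two subspaces whose codimensions add up to at most $R-1$.

Let $W(\lambda,\mu)=\sum_{a\leq b}\lambda_a\mu_b$. Since $\sum_{a,b}\lambda_a\mu_b=0$,
\[
\sum_q\tau(q)\ord q=\sum_{a\leq b}\lambda_a\mu_b\,\ell_{k-1}X_k+\sum_{a>b}\lambda_a\mu_b\,X_k\ell_{k-1}=W(\lambda,\mu)\,\ell_k.
\]
The form $W$ has a unitriangular matrix, so it is nondegenerate. It cannot vanish on a pair of subspaces whose dimensions add up to more than $R$. We may therefore choose admissible $\lambda$ and $\mu$ with $W(\lambda,\mu)=1$.
\end{proof}

To prove Lemma \ref{lem:order}, apply Lemma \ref{lem:tau} to the pairs $(S_a,f_a)$. Multiply the assumed identity by $\tau(q)$ and sum over $q$. The right side vanishes by property 1, and the left side is $\varphi(\ell_k)$ by property 2.

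\end{document}
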